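# The exchange rate between measurements and noise in random linear estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian random linear estimation, the derivatives of the mutual information with respect to the measurement rate $\alpha$ and the noise variance $\Delta$ are tied by an identity of Barbier and Macris. We ask whether this exchange between measurements and noise can be carried out on the data. Given measurements of an unknown signal at $(\alpha,\Delta)$, can one manufacture measurements of the same signal at $(\alpha',\Delta')$, with $\alpha'>\alpha$, up to a sub-extensive relative entropy? For every bounded i.i.d. prior, and every $(\alpha,\Delta)$ that is not on a first-order phase transition, we prove that this is possible if and only if
$$\frac{\alpha'}{\Delta'+E}\le\frac{\alpha}{\Delta+E},$$
where $E$ is the minimum mean-square error at $(\alpha,\Delta)$. The boundary is a characteristic line of the Barbier–Macris identity. If $E$ is replaced by the error of approximate message passing, the conversion runs in polynomial time, and any better efficient conversion would give an efficient estimator that beats message passing.

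## I. Introduction

Random linear estimation (RLE) has two resources: the number $\alpha$ of measurements per unknown, and their signal-to-noise ratio $\Delta^{-1}$. The asymptotic mutual information (MI) $i(\alpha,\Delta)$ is given by Tanaka's replica formula [2], which is now a theorem [3]–[5]. Each of its two partial derivatives is a function of the minimum mean-square error (MMSE) $E$. By eliminating $E$, Barbier and Macris [1] obtained
$$\frac2\alpha\,\frac{\partial i}{\partial\ln\Delta^{-1}}=1-\exp\Big(-2\frac{\partial i}{\partial\alpha}\Big).\tag{1}$$
This is a first-order partial differential equation. Its characteristics have slope $d\Delta/d\alpha=\Delta\exp(2\partial_\alpha i)/\alpha=(\Delta+E)/\alpha$. They are straight lines, and the MMSE is constant along them.

Identity (1) compares numbers attached to different experiments. In this note we show that the experiments themselves can be transported along its characteristics. The procedure is short. Append fresh rows to the measurement matrix, label them using the posterior mean, inflate the residuals of the original rows, and mix all rows by a random rotation. Even for an observer who knows the signal, the result is within sub-extensive relative entropy of a larger set of genuine measurements. No procedure reaches a lower noise level. Thus, when measurements are added, the MMSE alone decides whether one experiment can simulate another.

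We close the introduction with the related literature. The comparison of experiments goes back to Blackwell [7] and Le Cam [8]. Hansen and Torgersen [9] solved it for linear Gaussian models with fixed designs and an unrestricted parameter. The closest problem to ours is sample amplification [10]. There the distribution is kept fixed and the error is measured in total variation, and in $d$-dimensional product models $n$ samples yield about $n/\sqrt d$ more. In our scaling that is a sub-extensive gain. Our procedure is a relative of the "learn, generate and shuffle" scheme of [10], and a random rotation of augmented measurements is used in [3]. Average-case reductions can increase the number of samples by injecting pure noise [11, Lemma 6.3], or change the noise law [12]. We know of no earlier work that finds the optimal exchange rate for a given non-Gaussian prior.

The proof compares RLE with a model in which a solution of the Thouless–Anderson–Palmer (TAP) equations is planted. This idea comes from Kac–Rice computations for spin glasses; see [14] and especially Huang [15]. We combine it with a transport inequality, which removes the need to prove uniqueness of the solution. The TAP description of the posterior mean in RLE was established in [13]. We derive the version that we need from the two I-MMSE relations of [1], with a normal approximation in the manner of Bellec and Zhang [16].

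## II. Conversions between RLE models: Setting and results

### A. Gaussian random linear estimation

The signal $s\in\mathbb R^N$ has i.i.d. entries with law $p_0$. We assume that $p_0$ is supported in $[-s_{\max},s_{\max}]$ and is not a point mass. A *Gaussian matrix* always has i.i.d. $\mathcal N(0,1/N)$ entries. For $\alpha,\Delta>0$ and $M=\lfloor\alpha N\rfloor$, one observes an $M\times N$ Gaussian matrix $\Phi$ and
$$y=\Phi s+\sqrt\Delta\,z,\qquad z\sim\mathcal N(0,I_M),$$
where $s,\Phi,z$ are independent. Let $\mathbb P_{\alpha,\Delta}$ be the law of $(s,\Phi,y)$. We write $X$ for a posterior sample and $\langle-\rangle$ for the posterior average, and set
$$i_N=\frac1N I(s;\Phi,y),\qquad E_N=\frac1N\mathbb E|s-\langle X\rangle|^2 .$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Recall that $\|\Phi\|$ has bounded moments and is at most $2+\sqrt\alpha$ with probability tending to one. Limits of random variables are in probability unless stated otherwise.

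### B. The replica formula and its characteristic lines

Consider the scalar channel $H=rS+\sqrt r Z$, with $S\sim p_0$ and $Z\sim\mathcal N(0,1)$. Let $I_0(r)=I(S;H)$ and $\eta_r(h)=\mathbb E[S|H=h]$, and let $v=\eta_r'(H)>0$ be the posterior variance. The functions $\eta_r,\eta_r',\eta_r''$ are bounded. By [17],
$$2I_0'(r)=\mathrm{mmse}(r)=\mathbb Ev,\qquad \mathrm{mmse}'(r)=-\mathbb Ev^2<0 .$$
The replica potential is
$$\Psi_{\alpha,\Delta}(r)=I_0(r)+\frac12\Big(\Delta r-\alpha-\alpha\ln\frac{\Delta r}\alpha\Big),\qquad r>0 .$$
Call $r$ *stable* if $\Psi'(r)=0$ and $\Psi''(r)\ge0$. With $E=\mathrm{mmse}(r)$, this means
$$\alpha=r(\Delta+E),\qquad r^2\,\mathbb Ev^2\le\alpha.\tag{2}$$
Global minimizers are stable. So is the smallest stationary point $r_{\rm AMP}$, because $\Psi'<0$ to its left. The error reached by approximate message passing (AMP) is $E_{\rm AMP}=\mathrm{mmse}(r_{\rm AMP})$.

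Call $(\alpha,\Delta)$ *regular* if $\Psi_{\alpha,\Delta}$ has a unique global minimizer $r$. We use the following result [5, Theorems 1 and 2]; see also [6] for this parametrization. Whenever $M/N\to\alpha$,
$$i_N\to i=\min\Psi_{\alpha,\Delta},\qquad\text{and at regular points}\quad E_N\to E=\mathrm{mmse}(r).\tag{3}$$
By the envelope theorem, the two I-MMSE relations of [1] hold at every regular point:
$$\frac{\partial i}{\partial\Delta^{-1}}=\frac\alpha2\,\frac{E}{1+E/\Delta},\qquad \frac{\partial i}{\partial\alpha}=\frac12\ln\Big(1+\frac E\Delta\Big).\tag{4}$$

We need two elementary facts about $\Psi$.

**(F1)** Let $r$ be a stationary point of $\Psi_{\alpha,\Delta}$. For $\alpha'\ge\alpha$ put
$$\Delta_r(\alpha')=\Delta+(\alpha'-\alpha)/r .$$
Then
$$\Psi_{\alpha',\Delta_r(\alpha')}(x)-\Psi_{\alpha,\Delta}(x)=\frac{\alpha'-\alpha}2\Big(\frac xr-\ln x\Big)+\text{const}.$$
The bracket decreases on $(0,r)$ and increases on $(r,\infty)$. So if $r$ is the unique minimizer at $(\alpha,\Delta)$, or the smallest stationary point, it remains so at $(\alpha',\Delta_r(\alpha'))$.

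**(F2)** Fix $\alpha$ and let $\Delta_1<\Delta_2$. Every minimizer at $\Delta_1$ is strictly larger than every minimizer at $\Delta_2$. Indeed, the two potentials differ by an increasing affine function, and they have no common stationary point. In particular, all but countably many $\Delta$ are regular.

### C. Main results

**Definition II.1.** A *conversion* from $(\alpha,\Delta)$ to $(\alpha',\Delta')$ is a sequence of randomized maps $(\Phi,y)\mapsto(\Phi',y')$, with no access to $s$, such that
$$D\big(\mathrm{Law}(s,\Phi',y')\,\big\|\,\mathbb P_{\alpha',\Delta'}\big)=o(N).$$

**Theorem II.2 (Exchange rate).** *Let $(\alpha,\Delta)$ be regular with MMSE $E$, and let $\alpha'\ge\alpha$, $\Delta'>0$. A conversion from $(\alpha,\Delta)$ to $(\alpha',\Delta')$ exists if and only if*
$$\frac{\alpha'}{\Delta'+E}\le\frac\alpha{\Delta+E}.\tag{5}$$

Condition (5) says that $\Delta'\ge\Delta_r(\alpha')$. If the target is regular too, (F1) and (F2) show that it is equivalent to $E(\alpha',\Delta')\ge E(\alpha,\Delta)$.

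In the next statement, running time counts real arithmetic operations, Gaussian samples and evaluations of $\eta$. Tuning constants that do not depend on the data are regarded as given.

**Theorem II.3 (Efficient exchange rate).** *Let $(\alpha,\Delta)$ be arbitrary and $\alpha'\ge\alpha$. Consider (5) with $E_{\rm AMP}=E_{\rm AMP}(\alpha,\Delta)$ in place of $E$.*

*(a) If it holds, there is a polynomial-time conversion to $(\alpha',\Delta')$.*

*(b) If it fails, any polynomial-time conversion to $(\alpha',\Delta')$ yields a polynomial-time estimator at $(\alpha,\Delta)$ whose limiting mean-square error is strictly below $E_{\rm AMP}$.*

So the optimal exchange is efficient wherever AMP is optimal. In the hard phase $E<E_{\rm AMP}$ the two lines separate.

**Remark II.4 (What a conversion preserves).** An event of probability at most $\exp(-cN)$ under $\mathbb P_{\alpha',\Delta'}$ has vanishing probability for the converted data. Hence any guarantee with exponentially small failure probability, for any loss, passes from $(\alpha',\Delta')$ to $(\alpha,\Delta)$.

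There is also a pathwise meaning. Talagrand's inequality [18] states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$ for a standard Gaussian measure $\gamma$ in any dimension. Apply it, given $s$, to $(\sqrt N\Phi',(y'-\Phi's)/\sqrt{\Delta'})$. This couples the converted data to genuine data $(s,\Phi'',y'')\sim\mathbb P_{\alpha',\Delta'}$, with the same signal, so that
$$\mathbb E\|\Phi'-\Phi''\|_F^2+\frac1N\mathbb E|y'-y''|^2\to0.\tag{6}$$
For comparison, $\|\Phi''\|_F^2$ is of order $N$. Our impossibility proofs use only (6).

**Remark II.5 (The exchange is irreversible).** On the line $\Delta'=\Delta_r(\alpha')$, formula (3) gives
$$i=I_0(r)-\frac{rE}2-\frac{\alpha'}2\ln\Big(1-\frac{rE}{\alpha'}\Big),$$
which is strictly decreasing in $\alpha'$. We show in Sec. III-C that a conversion cannot increase $i$. The line can therefore be travelled in one direction only. Moreover, for $\alpha'>\alpha$, points slightly below the line carry less information than $(\alpha,\Delta)$ and still cannot be reached. So the MI does not decide convertibility.

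## III. A padding method

We state two lemmas, which are proved in Sec. IV, and deduce the theorems from them. From now on $r$ is a stable point, $E=\mathrm{mmse}(r)$, and $\eta=\eta_r$ acts entrywise.

### A. TAP estimators and the planted model

To an estimator $m=m(\Phi,y)\in[-s_{\max},s_{\max}]^N$ we associate
$$w=(y-\Phi m)/\Delta,\qquad h=rm+\Phi^Tw .$$
We call $m$ a *TAP estimator at level $r$* if the following hold.

- **(T1)** The empirical law of $(s_j,h_j)_{j\le N}$ converges in $W_2$ to the law of $(S,H)$.
- **(T2)** $|m-\eta(h)|^2/N\to0$.
- **(T3)** $|w|^2/N\to r$.

**Lemma III.1 (Existence).** *(a) At a regular point, $\langle X\rangle$ is a TAP estimator whose level is the minimizer of $\Psi$. (b) At every point there is a polynomial-time TAP estimator at level $r_{\rm AMP}$.*

For a unit vector $a$, write $\Pi_a=I-aa^T$. The *planted model* with parameters $(\alpha,\Delta,r)$ is built from four independent objects: the signal $s$, a vector $\zeta^*\sim\mathcal N(0,I_N)$, an $M\times N$ Gaussian matrix $G^*$, and a uniformly random orthonormal pair $(a,b)$ in $\mathbb R^M$. Set
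$$h^*=rs+\sqrt r\,\zeta^*,\qquad m^*=\eta(h^*),\qquad f=\frac{s-m^*}{|s-m^*|},\qquad w^*=\sqrt{Nr}\,a,$$
$$\Phi^*=\Pi_aG^*\Pi_f+\frac{a\,(h^*-rm^*)^T}{\sqrt{Nr}}+\sqrt{\Delta r}\;b f^T.\tag{7}$$

**Lemma III.2 (Planting).** *Let $r$ be stable and let $m$ be a TAP estimator at level $r$. The RLE model and the planted model can be coupled, with the same signal, so that*
$$\|\Phi-\Phi^*\|_F+\frac{|m-m^*|+|w-w^*|}{\sqrt N}\to0 .$$

### B. The conversion

We prove the "if" part of Theorem II.2 and Theorem II.3(a) together. Let $m$ and $r$ be as in Lemma III.1(a) or (b), respectively. Since noise can always be added, we may assume $\Delta'=\Delta_r(\alpha')$. By (F1) and Lemma III.1, the target model also has a TAP estimator at level $r$.

Let $M'=\lfloor\alpha'N\rfloor$. Draw an $(M'-M)\times N$ Gaussian matrix $\widehat\Phi$ and a Haar orthogonal matrix $O$ of size $M'$, independently of everything else. Define
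$$\Phi'=O\begin{pmatrix}\Phi\\ \widehat\Phi\end{pmatrix},\qquad y'=O\begin{pmatrix}\Phi m+\frac{\Delta'}\Delta(y-\Phi m)\\ \widehat\Phi m\end{pmatrix}.\tag{8}$$
Equivalently, $y'=\Phi'm+\Delta'w'$ with $w'=O\binom w0$. The matrix $\Phi'$ is exactly Gaussian and independent of $s$. The conversion is (8) followed by a vanishing amount of smoothing.

*Step 1: padding the planted model.* Apply the same padding and rotation to (7). The vector $w^*$ becomes $\sqrt{Nr}\,a'$, and
$$O\begin{pmatrix}\Phi^*\\ \widehat\Phi\end{pmatrix}=\Pi_{a'}G'\Pi_f+\frac{a'(h^*-rm^*)^T}{\sqrt{Nr}}+c\,f^T,$$
where
$$a'=O\binom a0,\qquad G'=O\binom{G^*}{\widehat\Phi},\qquad c=O\binom{\sqrt{\Delta r}\,b}{\widehat\Phi f}.$$
Condition on $(s,\zeta^*)$. Then $G'\Pi_f$ is distributed as a Gaussian matrix times $\Pi_f$, and it is independent of $(O,a,b,\widehat\Phi f)$. The pair $(a',c/|c|)$ is a uniform orthonormal pair. Finally,
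$$|c|^2\to\Delta r+\alpha'-\alpha=\Delta'r .$$
This equality is where the exchange rate enters. Replacing $c$ by $\sqrt{\Delta'r}\,c/|c|$ costs $o_P(1)$ in Frobenius norm and gives exactly the planted model with parameters $(\alpha',\Delta',r)$.

*Step 2: coupling to genuine data.* Apply Lemma III.2 at the source and at the target, and glue the two couplings through Step 1. We obtain $(s,\Phi'',y'')\sim\mathbb P_{\alpha',\Delta'}$, with $y''=\Phi''m''+\Delta'w''$, such that
$$\|\Phi'-\Phi''\|_F\to0,\qquad |m-m''|+|w'-w''|=o_P(\sqrt N).$$
Thus there is a sequence $\delta_N\to0$ such that $\|\Phi'-\Phi''\|_F+|y'-y''|/\sqrt N\le\delta_N$ outside an event $\mathcal B$ of vanishing probability.

To obtain (6), we modify the coupling on $\mathcal B$. Fix $s$ and let $q=\mathbb P(\mathcal B|s)$. Given $s$ and $\mathcal B$, both $\Phi'$ and $\Phi''$ have density at most $1/q$ with respect to the Gaussian law. By Talagrand's inequality, these two conditional laws can be recoupled with mean squared Frobenius distance at most $8\ln(1/q)/N$. We carry $y'$ and $y''$ along with their conditional laws. Since $q\ln(1/q)\le1$, we now have $\mathbb E\|\Phi'-\Phi''\|_F^2\to0$. The variables $|y'|^2/N$ and $|y''|^2/N$ are uniformly integrable, so (6) holds.

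*Step 3: smoothing.* Take $0<\epsilon<1/2$, a fresh Gaussian matrix $G_1$ and a fresh standard Gaussian vector $z_1$. Output
$$\Phi_\epsilon=\sqrt{1-\epsilon}\,\Phi'+\sqrt\epsilon\,G_1,\qquad y_\epsilon=\frac{y'+\sqrt\epsilon\,z_1}{\sqrt{1-\epsilon}} .$$
Let $\mathbb Q_\epsilon$ be the law of $(s,\Phi_\epsilon,y_\epsilon)$, and let $\mathbb P_\epsilon$ be the law obtained in the same way from $(s,\Phi'',y'')$. By joint convexity of relative entropy and (6),
$$D(\mathbb Q_\epsilon\|\mathbb P_\epsilon)\le\frac{N\,\mathbb E\|\Phi'-\Phi''\|_F^2+\mathbb E|y'-y''|^2}{2\epsilon}=\frac{o(N)}\epsilon .$$

Under $\mathbb P_\epsilon$ we can write $\Phi''=\sqrt{1-\epsilon}\,\Phi_\epsilon+\sqrt\epsilon\,G_2$, with $G_2$ Gaussian and independent of $\Phi_\epsilon$. So, given $s$, the law $\mathbb P_\epsilon$ is an RLE model with noise variance
$$\frac{\Delta'+\epsilon+\epsilon|s|^2/N}{1-\epsilon}\in[\Delta',\Delta'+C\epsilon].$$
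Consequently $\ln(d\mathbb P_\epsilon/d\mathbb P_{\alpha',\Delta'})\le C\epsilon|y_\epsilon-\Phi_\epsilon s|^2$, and
$$D(\mathbb Q_\epsilon\|\mathbb P_{\alpha',\Delta'})\le o(N)/\epsilon+C\epsilon N .$$
Letting $\epsilon=\epsilon_N\to0$ slowly gives a conversion. ∎

### C. Proof of the converse statements

Let $(\Phi',y')$ be the output of any conversion, coupled to $(\Phi'',y'')$ as in (6). By Cauchy–Schwarz,
$$R:=\frac1{\Delta'}\sup_{x\in[-s_{\max},s_{\max}]^N}\Big||y'-\Phi'x|^2-|y''-\Phi''x|^2\Big|\quad\text{satisfies}\quad\mathbb ER=o(N).$$
Let $\pi'$ and $\pi''$ be the posteriors of the target model, evaluated at the converted and at the genuine data. Then $|\ln(d\pi'/d\pi'')|\le R$.

*The claim in Remark II.5.* Data processing and nonnegativity of relative entropy give
$$I(s;\Phi,y)\ge I(s;\Phi',y')\ge\mathbb E\ln\frac{d\pi'}{dp_0^{\otimes N}}(s)\ge I(s;\Phi'',y'')-\mathbb ER .$$
So a conversion cannot increase $i$.

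*The "only if" part of Theorem II.2.* Take $n=\lfloor\delta N\rfloor$ fresh measurements $(\Phi^+,y^+)$ of $s$ with noise variance $\Delta$. Let $q'$ and $q''$ be the predictive densities of $y^+$ given $\Phi^+$ under $\pi'$ and $\pi''$. They satisfy $|\ln(q'/q'')|\le R$. Writing $\mathsf h$ for differential entropy,
$$\begin{aligned}\mathsf h(y^+|\Phi^+,\Phi,y)&\le\mathsf h(y^+|\Phi^+,\Phi',y')\le-\mathbb E\ln q'(y^+)\\&\le\mathsf h(y^+|\Phi^+,\Phi'',y'')+o(N)\\&\le\frac n2\ln\big(2\pi\mathrm e\,(\Delta+E_N(\alpha',\Delta'))\big)+o(N).\end{aligned}$$
The last step is the Gaussian maximum entropy bound. Subtract $\frac n2\ln(2\pi\mathrm e\Delta)$ and use (3):
$$i(\alpha+\delta,\Delta)-i(\alpha,\Delta)\le\frac\delta2\liminf_N\ln\Big(1+\frac{E_N(\alpha',\Delta')}\Delta\Big).$$
Letting $\delta\to0$, the second relation in (4) gives $E\le\liminf_NE_N(\alpha',\Delta')$.

Suppose now that $\Delta'<\Delta_r(\alpha')$. Choose $\Delta_1$ strictly between these two values with $(\alpha',\Delta_1)$ regular. The MMSE is monotone in the noise variance, so (F1) and (F2) give
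$$\limsup_NE_N(\alpha',\Delta')\le E(\alpha',\Delta_1)<E .$$
This is a contradiction. ∎

*Theorem II.3(b).* Let $r=r_{\rm AMP}$ and $\Delta'<\Delta_r(\alpha')$. By (F1), $\Psi_{\alpha',\Delta'}'<0$ on $(0,r]$. Hence $E_{\rm AMP}(\alpha',\Delta')<E_{\rm AMP}(\alpha,\Delta)$. A fixed number of the AMP iterations of Sec. IV-B, run on $(\Phi'',y'')$, therefore has limiting error below $E_{\rm AMP}(\alpha,\Delta)$. This estimator is bounded. It is also Lipschitz on bounded sets, uniformly in $N$, for the norms $\|\cdot\|$ and $|\cdot|/\sqrt N$. By (6), it has the same limiting error when run on $(\Phi',y')$. ∎

## IV. Proofs of Lemmas III.1 and III.2

### A. Proof of Lemma III.1(a)

Let $m=\langle X\rangle$ and $\xi=y-\Phi X$, so that $\langle\xi\rangle=\Delta w$. Define
$$\bar\xi=\xi-\Delta w,\qquad\Gamma=\langle\bar\xi\bar\xi^T\rangle,\qquad\tau=\frac{|w|^2}N,\qquad\mathcal V=\frac{\langle|X-m|^2\rangle}N .$$
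By Bayes' rule, $\xi\sim\mathcal N(0,\Delta I_M)$ under $\mathbb E\langle-\rangle$. Therefore $|\xi|^2/N\to\alpha\Delta$ in every $L^p$, and $\tau$ and $\|\Gamma\|/N$ have bounded moments of all orders.

*Step 1: consequences of the I-MMSE relations.* We claim that
$$\mathcal V\to E,\qquad\mathbb E\tau\to r,\qquad\mathbb E\|\Gamma\|=o(N).\tag{9}$$

The information gained from one more measurement is nonincreasing in $M$. Its lower limit is therefore at least $\partial_\alpha i=\frac12\ln(1+E/\Delta)$. By the maximum entropy bound and Jensen's inequality over the new row, this gain is at most $\frac12\mathbb E\ln(1+\mathcal V/\Delta)$. Since $\mathcal V$ is bounded and $\mathbb E\mathcal V\to E$, strict concavity of the logarithm forces $\mathcal V\to E$.

Next, $i_N$ is concave in $\Delta^{-1}$, with derivative
$$\frac{\mathbb E\operatorname{tr}\Gamma}{2N}=\frac12\Big(\frac MN\Delta-\Delta^2\,\mathbb E\tau\Big).$$
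By (4) and (2), this converges to $\frac12(\alpha\Delta-\Delta^2r)$. Thus $\mathbb E\tau\to r$.

Finally, raise $\Delta^{-1}$ by $\delta$ through an independent noisy observation of $\Phi s$. The conditional linear estimator of $\Phi s$ has error
$$\operatorname{tr}\Gamma(I+\delta\Gamma)^{-1}\le\operatorname{tr}\Gamma-\|\Gamma\|+1/\delta .$$
So $\limsup\mathbb E\|\Gamma\|/(2N)$ is at most the drop in the right derivative of $i$ between $\Delta^{-1}$ and $\Delta^{-1}+\delta$. This drop vanishes as $\delta\to0$, because $i$ is concave and is differentiable at $\Delta^{-1}$. This proves (9).

*Step 2: normal approximation.* View $w$ as a function of $(\Phi,s,z)$. Let $\phi_j$ be the $j$th column of $\Phi$ and put $d_j=s_j-X_j$. The Jacobian of $w$ with respect to $\phi_j$ is
$$W_j=\Delta^{-1}\langle d_j\rangle I-\Delta^{-2}\langle d_j\,\bar\xi\,\xi^T\rangle .$$
For any scalar function $g$ we have $|\langle g\bar\xi\rangle|^2\le\|\Gamma\|\langle g^2\rangle$. Hence $\|\langle d_j\bar\xi\xi^T\rangle\|_F^2\le C\|\Gamma\|\langle|\xi|^2\rangle$. We also have
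$$\bar\xi\cdot\xi=|\xi|^2-\Delta^2N\tau-\Delta\,w\cdot\bar\xi,\qquad\langle(w\cdot\bar\xi)^2\rangle\le N\tau\|\Gamma\| .$$
Together with (9) and the moment bounds, these give
$$\mathbb E\|W_j\|_F^2=o(N^2),\qquad\frac1N\operatorname{tr}W_j=\tau(s_j-m_j)+o_{L^2}(1).\tag{10}$$

Let $w^0$ be the average of $w$ over $\phi_1,\phi_2$, and let $\tau^0=|w^0|^2/N$. The Gaussian Poincaré inequality and (10) give $\mathbb E|w-w^0|^2=o(N)$. For $\phi\sim\mathcal N(0,I/N)$ and a smooth vector field $g$, two integrations by parts give
$$\mathbb E\Big(\phi\cdot g-\frac{\operatorname{div}g}N\Big)^2\le\frac{\mathbb E|g|^2}N+\frac{\mathbb E\|\nabla g\|_F^2}{N^2}.$$
Apply this to $g=w-w^0$. For $j=1,2$ we obtain
$$\tau m_j+\phi_j\cdot w=\tau s_j+\sqrt{\tau^0}\,Z_j+o_{L^2}(1).\tag{11}$$
Here $\phi_j\cdot w^0=\sqrt{\tau^0}Z_j$, and $Z_1,Z_2$ are independent standard Gaussians, independent of $(s,\tau^0)$.

*Step 3: concentration of $\tau$.* Pass to a subsequence along which $\tau$ converges in law to some $\tau_\infty$. Then $\mathbb E\tau_\infty=r$. The variable $\tau$ is unchanged when the columns and the signal entries are permuted together. By the law of large numbers for $s$, it is therefore asymptotically independent of $s_1$. So (11) gives the convergence in law
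$$(\tau,\ s_1,\ \tau m_1+\phi_1\cdot w)\Rightarrow(\tau_\infty,\ S,\ \tau_\infty S+\sqrt{\tau_\infty}\,Z),$$
with $\tau_\infty,S,Z$ independent.

For bounded continuous $g\ge0$, optimality of the posterior mean gives
$$\mathbb E[g(\tau)\mathcal V]=\mathbb E[g(\tau)(s_1-m_1)^2]\le\mathbb E\big[g(\tau)\big(s_1-\eta_\tau(\tau m_1+\phi_1\cdot w)\big)^2\big].$$
In the limit, $\mathbb E[g(\tau_\infty)(\mathrm{mmse}(\tau_\infty)-\mathrm{mmse}(r))]\ge0$. Take $g$ positive exactly on $(r,\infty)$. Since mmse is strictly decreasing, $\tau_\infty\le r$ almost surely. As its mean is $r$, we get $\tau_\infty=r$. This proves (T3).

Now (11) reads $h_j=rs_j+\sqrt rZ_j+o_{L^2}(1)$ for $j=1,2$. Exchangeability and uniform integrability of $h_1^2$ give (T1). Finally,
$$\mathbb E(m_1-\eta(h_1))^2=\mathbb E(s_1-\eta(h_1))^2-E_N\to0,$$
which gives (T2). ∎

### B. Proof of Lemma III.1(b)

Set $E_0=\operatorname{Var}S$, $r_t=\alpha/(\Delta+E_t)$ and $E_{t+1}=\mathrm{mmse}(r_t)$. In this subsection the subscript of $E$ counts iterations. The sequence $r_t$ increases to $r=r_{\rm AMP}$. Starting from $m_j^0=\mathbb ES$ and $\rho^0=y-\Phi m^0$, AMP is the recursion
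$$h^t=r_t\Big(m^t+\frac{\Phi^T\rho^t}\alpha\Big),\qquad m^{t+1}=\eta_{r_t}(h^t),\qquad\rho^{t+1}=y-\Phi m^{t+1}+\frac{E_{t+1}}{\Delta+E_t}\rho^t .$$

State evolution [19], [20] says the following for fixed $t$. The empirical law of $(s_j,h^0_j/r_0,\dots,h^t_j/r_t)$ converges in $W_2$ to the law of $(S,S+U_0,\dots,S+U_t)$. Here $U$ is a centered Gaussian vector independent of $S$, and
$$\alpha\,\mathbb EU_kU_l=\lim\frac{\rho^k\cdot\rho^l}M=\Delta+\lim\frac{(s-m^k)\cdot(s-m^l)}N .$$
By induction this equals $\Delta+E_{\max(k,l)}$. Indeed, with that covariance each scalar channel is a degraded version of the next, and the orthogonality principle applies.

It follows that
$$\frac{|m^{t+1}-m^t|^2}N\to E_t-E_{t+1},\qquad\frac{|\rho^{t+1}-\rho^t|^2}M\to E_t-E_{t+1},$$
and these limits vanish as $t\to\infty$. Take $m=m^t$. The recursion for $\rho^t$ then shows that $w-\rho^t/(\Delta+E)$, $h-h^t$ and $m-\eta(h)$ all have norm $o_P(\sqrt N)$, in the limit $N\to\infty$ followed by $t\to\infty$. Choosing $t=t_N\le N$ tending to infinity slowly enough gives (T1)–(T3). ∎

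### C. A determinant bound

Let $m$ be a TAP estimator at a stable level $r$. Define
$$\theta^2=\frac{\Delta r}\alpha,\qquad B=\frac{\Phi^T\Phi}\Delta-rI,\qquad V=\operatorname{diag}(\eta'(h_j)),\qquad J=I+BV .$$

**Lemma IV.1.** *There is a function $\ell$, with $\ell(\kappa)\to-rE-\alpha\ln\theta^2$ as $\kappa\to0$, such that for each fixed $\kappa>0$,*
$$\frac1{2N}\ln\det(J^TJ+\kappa^2I)\le\ell(\kappa)+o_P(1).$$

*Proof.* We first find the spectrum of the symmetric matrix $Q=I+V^{1/2}BV^{1/2}$.

We use the Marchenko–Pastur formula [21, Theorem 2.39]. Let $T\succeq0$ be deterministic, diagonal and uniformly bounded, with empirical law converging to that of a variable $\mathsf t$. Then
$$\frac1N\mathbb E\ln\det\Big(I+\frac{\Phi T\Phi^T}\Delta\Big)\to\mathbb E\ln(1+\omega\mathsf t)+\Delta\omega-\alpha-\alpha\ln\frac{\Delta\omega}\alpha,$$
where $\omega$ is the unique positive solution of $\mathbb E[\omega\mathsf t/(1+\omega\mathsf t)]+\Delta\omega=\alpha$.

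The same limit holds in probability when $T$ depends on the data and its empirical law converges in probability. To see this, note that for fixed $T$ the log-determinant is an $O(1)$-Lipschitz function of $\sqrt N\Phi$. A deviation of size $\delta N$ thus has probability at most $2\exp(-c\delta^2N^2)$. Its derivative in $T_{jj}$ is at most $|\phi_j|^2/\Delta$. A union bound over a sup-norm net of $\exp(O(N))$ diagonal matrices makes the concentration uniform in $T$.

For $t>rs_{\max}^2$, apply this to $T=V((1+t)I-rV)^{-1}$. By (T1),
$$\frac1N\ln\det(Q+tI)\to L(t):=\mathbb E\ln\big(1+t+(\omega-r)v\big)+\Delta\omega-\alpha-\alpha\ln\frac{\Delta\omega}\alpha,$$
where $p=1/\omega$ solves
$$\chi(p,t):=\mathbb E\frac v{v(1-pr)+p(1+t)}+\frac\Delta p-\alpha=0 .$$
The norm of $Q$ is bounded with probability tending to one. So its spectral law converges to a deterministic compactly supported law $\nu$, characterized by $\int\ln(\lambda+t)\,d\nu(\lambda)=L(t)$ for large $t$.

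We now continue $L$ to all $t>0$. On $(0,1/r]$ the function $\chi(\cdot,t)$ is strictly convex and tends to $+\infty$ at $0$. By (2), $\chi(1/r,t)=-rEt/(1+t)<0$. So it has exactly one root in $(0,1/r)$, and this root is simple. It follows that $\omega(t)$ and $L(t)$ extend real-analytically to $(0,\infty)$.

This implies $\operatorname{supp}\nu\subset[0,\infty)$. Otherwise let $\lambda_0<0$ be the left end of the support. The Stieltjes transform $\int(\lambda+t)^{-1}d\nu$ equals $L'(t)$ for $t>-\lambda_0$. It would thus extend analytically across $-\lambda_0$, with real values on the real axis. By Stieltjes inversion, $\nu$ would have no mass near $\lambda_0$, a contradiction. Hence $\int\ln(\lambda+t)\,d\nu=L(t)$ for all $t>0$.

At $t=0$ we have $\chi(1/r,0)=0$ and, by stability,
$$\partial_p\chi(1/r,0)=-r(\alpha-r^2\mathbb Ev^2)\le0 .$$
Strict convexity gives $\chi(\cdot,0)>0$ on $(0,1/r)$. Therefore $\omega(t)\to r$ as $t\to0$, and
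$$L(0+)=\Delta r-\alpha-\alpha\ln\theta^2=-rE-\alpha\ln\theta^2 .$$

It remains to return to $J$. We have $\det J=\det Q$. If $Q$ is invertible, then $J^{-1}=I-BV^{1/2}Q^{-1}V^{1/2}$. On the event $\|\Phi\|\le2+\sqrt\alpha$, the singular values thus satisfy
$$\sigma_j(J^{-1})\le1+C_0\,\sigma_j(Q^{-1})\le C\,\sigma_j(Q^{-1}).$$
Consequently
$$\det(J^TJ+\kappa^2I)=(\det Q)^2\prod_j\big(1+\kappa^2\sigma_j(J^{-1})^2\big)\le\det(Q^2+C^2\kappa^2I).$$
The resulting inequality extends to singular $Q$ by continuity. Since $\frac12\int\ln(\lambda^2+C^2\kappa^2)\,d\nu\le L(C\kappa)$, we can take $\ell(\kappa)=L(C\kappa)$. ∎

### D. Proof of Lemma III.2

We perturb $h$, transform the data into variables that would be Gaussian in the planted model, and compute their density exactly.

*Step 1: some limits.* The variables $H-r\eta(H)$ and $S-\eta(H)$ are orthogonal, and $\sqrt rZ=(H-r\eta(H))-r(S-\eta(H))$. Since $\Phi^Tw=h-rm$, properties (T1) and (T2) give
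$$\frac{|s-m|^2}N\to E,\qquad\frac{|\Phi^Tw|^2}N\to r-r^2E,\qquad\frac{w\cdot\Phi(s-m)}N\to0.\tag{12}$$
From $\sqrt\Delta z=\Delta w-\Phi(s-m)$ and (T3) we also get
$$\frac{|\Phi(s-m)|^2}N\to\alpha\Delta-\Delta^2r=\Delta rE.\tag{13}$$

*Step 2: perturbation.* Define the TAP residual
$$F(x)=x-r\eta(x)-\Phi^T(y-\Phi\eta(x))/\Delta .$$
Its Jacobian at $h$ is $J$, and $|F(h)|=|B(\eta(h)-m)|=o_P(\sqrt N)$.

Let $\kappa=\kappa_N\to0$ and $\epsilon=\kappa^3$. We let $\kappa$ decrease so slowly that $|F(h)|=o_P(\epsilon\sqrt N)$ and, by Lemma IV.1, the matrix $K=(J^TJ+\kappa^2I)^{-1/2}$ satisfies
$$-\frac1N\ln\det K\le-rE-\alpha\ln\theta^2+o_P(1).\tag{14}$$
With a fresh $\zeta\sim\mathcal N(0,I_N)$, set
$$\tilde h=h+\epsilon K\zeta,\qquad\tilde m=\eta(\tilde h),\qquad\tilde w=(y-\Phi\tilde m)/\Delta .$$
Since $\|\epsilon K\|\le\kappa^2$, these vectors are within $o_P(\sqrt N)$ of $h,m,w$.

Taylor's formula gives $F(\tilde h)=F(h)+\epsilon JK\zeta+B\varrho$, with $|\varrho_j|\le C\epsilon^2(K\zeta)_j^2$. Thus $\mathbb E|\varrho|^2\le CN\epsilon^4\kappa^{-4}=CN\epsilon^2\kappa^2$. As $\|JK\|\le1$,
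$$\frac{|F(\tilde h)|^2}{N\epsilon^2}\le1+o_P(1).\tag{15}$$

*Step 3: change of variables.* Let $\tilde a=\tilde w/|\tilde w|$ and $\tilde f=(s-\tilde m)/|s-\tilde m|$. Both are defined almost surely. Put
$$G=\Pi_{\tilde a}\Phi\big(I+(\theta^{-1}-1)\tilde f\tilde f^T\big)+\frac{\tilde a\,(\Phi^T\tilde w-\tilde h+r\tilde m)^T}{\epsilon\sqrt N}.$$
The vector in the last bracket is $-F(\tilde h)$.

Fix $s$, and let $\gamma$ be the density of a Gaussian matrix. The density of $(\Phi,y,\tilde h)$ is
$$\gamma(\Phi)\;\frac{\exp(-|z|^2/2)}{(2\pi\Delta)^{M/2}}\;\frac{\exp(-|\zeta|^2/2)}{(2\pi\epsilon^2)^{N/2}\det K}.$$
We make two substitutions, each an affine bijection.

- At fixed $(\Phi,\tilde h)$, the map $y\mapsto\tilde w$ has determinant $\Delta^{-M}$.
- At fixed $(\tilde w,\tilde h)$, the map $\Phi\mapsto G$ has determinant $\theta^{-(M-1)}\big(|\tilde w|/(\epsilon\sqrt N)\big)^N$.

Let $\mu_s$ be the law of $(G,\tilde w,\tilde h)$ given $s$. Let $\gamma_s$ be the law under which these three are independent, with $G$ a Gaussian matrix, $\tilde w\sim\mathcal N(0,\frac r\alpha I_M)$ and $\tilde h\sim\mathcal N(rs,rI_N)$. Then $\Lambda=\ln(d\mu_s/d\gamma_s)$ is exactly
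$$\begin{aligned}\Lambda={}&\frac N2\big(\|G\|_F^2-\|\Phi\|_F^2\big)+(2M-1)\ln\theta-\ln\det K\\&-\frac N2\ln\frac{|\tilde w|^2}{Nr}+\frac12\Big(\frac\alpha r|\tilde w|^2-|z|^2\Big)+\frac12\Big(\frac{|\tilde h-rs|^2}r-|\zeta|^2\Big).\end{aligned}$$
By (T1) and (T3), the second line is $o_P(N)$. For the first line,
$$\|G\|_F^2-\|\Phi\|_F^2=(\theta^{-2}-1)\,|\Pi_{\tilde a}\Phi\tilde f|^2+\frac{|F(\tilde h)|^2}{N\epsilon^2}-|\Phi^T\tilde a|^2 .$$
By (12) and (13), $|\Pi_{\tilde a}\Phi\tilde f|^2\to\Delta r$ and $|\Phi^T\tilde a|^2\to1-rE$. Also $(\theta^{-2}-1)\Delta r=rE$. With (15), the difference of squared norms is therefore at most $2rE+o_P(1)$. Inserting (14), all extensive terms cancel:
$$\frac\Lambda N\le rE+\alpha\ln\theta^2-rE-\alpha\ln\theta^2+o_P(1)=o_P(1).$$

*Step 4: transport.* Choose $\delta_N\to0$ so that $\Omega=\{\Lambda\le\delta_NN\}$ has probability tending to one. Whenever $\mu_s(\Omega)\ge1/2$,
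$$D\big(\mu_s(\cdot|\Omega)\,\|\,\gamma_s\big)\le\delta_NN+\ln2 .$$
Couple this conditional law to $\gamma_s$ by Talagrand's inequality, and couple the remaining mass to $\gamma_s$ arbitrarily. We obtain $(G^*,g^*,h^*)$, with law $\gamma_s$ given $s$, such that
$$\|G-G^*\|_F+\frac{|\tilde w-g^*|+|\tilde h-h^*|}{\sqrt N}\to0 .$$

Define $m^*$ and $f$ from $h^*$ as in the planted model, and set
$$a=\frac{g^*}{|g^*|},\qquad b=\frac{\Pi_aG^*f}{|\Pi_aG^*f|}.$$
Given $(s,h^*)$, the pair $(a,b)$ is uniform and independent of $G^*\Pi_f$. Since (7) otherwise involves $G^*$ only through $G^*\Pi_f$, these variables realize the planted model.

Because $r,E>0$, we have $|\tilde a-a|\to0$ and $|\tilde f-f|\to0$. Also $|m-m^*|+|w-w^*|=o_P(\sqrt N)$. Inverting the definition of $G$ gives
$$\Phi=\Pi_{\tilde a}G\,\Pi_{\tilde f}+\frac{\tilde a\,\big(\tilde h-r\tilde m-F(\tilde h)\big)^T}{|\tilde w|}+\theta\,(\Pi_{\tilde a}G\tilde f)\,\tilde f^T .$$
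Compare this with (7) term by term, in Frobenius norm. The first terms differ by at most
$$\|G-G^*\|_F+2\|G^*\|\big(|\tilde a-a|+|\tilde f-f|\big)\to0 .$$
The second terms differ by $o_P(1)$, by (15). So do the third terms, because $\theta|\Pi_aG^*f|\to\theta\sqrt\alpha=\sqrt{\Delta r}$. Hence $\|\Phi-\Phi^*\|_F\to0$. ∎

## V. Conclusion

The planted form (7) explains why the characteristics of (1) are straight. Up to a vanishing error, the data consist of the output of a scalar channel with signal-to-noise ratio $r$, together with a Gaussian matrix that is compressed in the direction $f$ of the estimation error. The squared length of $\Phi f$ falls short of its typical value $\alpha$ by $\alpha-\Delta r=rE$. Fresh rows change neither the scalar channel nor this shortfall, so $\alpha-\Delta r$ is conserved.

Three questions are left open. We have not determined which points with $\alpha'<\alpha$ can be reached; by Remark II.5, the MMSE alone does not decide this. Theorem II.2 does not cover a source exactly at a first-order transition. Finally, we do not know how far below $o(N)$ the relative entropy can be pushed.
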